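\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oracle}{\mathcal{O}}
\newcommand{\labels}{\mathcal{K}}

\title{How much stake can a backrun lottery tolerate?\\[1ex]
\large Sharp bounds on price manipulation in frictionless laminated batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

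\begin{document}
\maketitle

\begin{abstract}
In Macpherson's laminated batch model, market orders alternate with arbitrage slots. An arbitrageur who also wins the next slot with probability $b$ has an incentive to leave the wrong price behind. Dominant strategies were known to exist on a suitable neighbourhood of the reference price when $b$ or the order flow is sufficiently small.

We replace this with explicit, sharp statements for frictionless convex markets in any number of assets, with an exogenous allocation of slots. If the expected price impact is at most $\delta$ throughout the action space and $b(1+\delta)<1$, dominant strategies exist and distort marginal prices by a factor of at most $(1-b)/(1-b(1+\delta))$. Neither the condition nor the bound can be improved.

For exact-input orders routed optimally through a network of two-asset pools, we need no assumption on price impact and no bound on the prices that may be quoted, and we find the exact worst case. It is $1/(1-b)$ for two assets. For $n$ assets it is finite if and only if $b<(n-1)/(2n-3)$, a threshold that decreases to one half.
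\end{abstract}

\begin{quote}
\emph{People of the same trade seldom meet together, even for merriment and diversion, but the conversation ends in a conspiracy against the public, or in some contrivance to raise prices.}

\hfill Adam Smith, \emph{The Wealth of Nations}, Book I, Chapter X.
\end{quote}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A constant function market maker (CFMM) does not observe outside prices. It learns them from arbitrageurs, who are paid out of its reserves for correcting it. A trader who sends a market order therefore depends on whoever made the last correction. If that agent may also be the one to make the next correction, he gains from a bad execution, and he has a reason to do the first job badly.

An exchange designer can limit this conflict of interest by deciding who is allowed to arbitrage and when. She usually has much less control over the liquidity that providers post or the orders that traders send. It is therefore useful to know what the allocation of arbitrage rights can guarantee by itself.

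\subsection{From local equilibrium to worst-case guarantees}

\paragraph{Laminated batches}
Macpherson \cite{mac} introduced a model for this problem. A batch of $K$ market orders is interleaved with $K+1$ arbitrage slots, which are assigned to arbitrageurs at random. The holder of a slot moves the venue to a target of his choice and closes his position on a deep reference market at the price $p_\oracle$. There are no fees. The key parameter is the \emph{coupling} $b$, the probability that the holder of a slot holds the next one too.

The main theorem of \cite{mac} (Theorems 1.3 and 2.17 there) concerns two assets, a continuously differentiable price curve, and orders denominated in the risky asset. It says that if the couplings or the orders are sufficiently small, there is some action space around the reference state on which each player has a dominant strategy, and that the resulting quote $\hat p$ tends to $p_\oracle$ with the couplings or the orders. For an exponential price curve, under symmetry and independence assumptions, $\hat p/p_\oracle$ is computed to be the \emph{zeta value}
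\begin{equation}\label{eq:zeta}
  \frac{1-b}{1-bM},
\end{equation}
where $M$ is the expected factor by which an order moves the price.

\paragraph{What a designer still needs}
That theorem does not say how small is small enough. It also leaves open whether an arbitrageur would do better far outside the chosen action space. Finally, it treats a single pair of assets, whereas orders are often routed through several pools. We address all three points. The last one changes the answer: in a network, an arbitrageur can starve a route of its intermediate asset, and this can make extreme prices rational well short of monopoly.

\subsection{Results}

We keep the economic assumptions of \cite{mac}: no fees, a fixed reference price, risk-neutral arbitrageurs, market orders without slippage limits, and orders and allocations whose law does not depend on the players' targets. That law is otherwise arbitrary, subject to payoffs being integrable. The venue may be any convex market in $n\geq2$ assets, smooth or not.

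The \emph{manipulation factor} $\Lambda\geq1$ of a state of the venue is the largest factor by which a marginal exchange rate differs from the reference rate. At a kink we use the marginal price vector closest to the reference. For two assets, $\log\Lambda=|\log(\hat p/p_\oracle)|$ is the size of the manipulation coefficient of \cite{mac}. The action space is a \emph{collar} $A_L=\{\Lambda\leq L\}$, or the space $A_\infty$ of all states with finite positive prices. Write $\delta$ for the expected relative price impact of a sandwiched order, maximised over the action space (Definition \ref{def:impact}), and put
\[
  \tau=\frac{b}{1-b}\,\delta .
\]
Players may use one target per batch, or a separate target for each of finitely many signals. In the latter case the theorems apply to each signal, with its own $b$ and $\delta$.

Our first result shows that the zeta value is an upper bound in every market, and that its pole is the right meaning of `sufficiently small'.

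\begin{theorem}[Existence and the zeta bound, \ref{thm:zeta}]\label{intro:zeta}
On any collar, or on $A_\infty$, if $b(1+\delta)<1$ then a dominant strategy exists, and every dominant strategy satisfies
\[
  \Lambda\leq\frac{1-b}{1-b(1+\delta)}=\frac1{1-\tau}.
\]
The bound is attained. For any $0<b<1$ and finite $\delta$ with $b(1+\delta)\geq1$, no bound in terms of $b$ and $\delta$ alone is possible.
\end{theorem}

This covers the orders of \cite{mac} and gives a rate of convergence: $\log\Lambda\leq\tau+O(\tau^2)$.

Our second result removes the need to know $\delta$. An order is \emph{exact-input} if it fixes the amount the trader pays, in whichever asset he pays. A market \emph{has substitutes} if its portfolio value function is supermodular. This includes every two-asset market and every optimally routed network of two-asset pools and weighted product pools. Define
\begin{equation}\label{eq:Zn}
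  Z_n(\tau)=\max_{\substack{t_1,\dots,t_n\geq0\\ t_1+\dots+t_n\leq\tau}}\
  \frac{1+t_n}{(1+t_1)\bigl(1-\sigma(t)\bigr)},
  \qquad \sigma(t)=\sum_{m=1}^{n-1}\frac{t_m}{1+t_m},
\end{equation}
when $(n-2)\tau<n-1$, and $Z_n(\tau)=\infty$ otherwise. Then $Z_2(\tau)=1+\tau$, and for $\tau<1$ the numbers $Z_n(\tau)$ increase to $1/(1-\tau)$.

\begin{theorem}[Exact worst case for exact-input orders, \ref{thm:upper} and \ref{thm:lower}]\label{intro:main}
Suppose that the market has substitutes, the orders are exact-input and $b<1$. Then $\delta\leq1$, even on $A_\infty$. If $Z_n(\tau)<\infty$, a dominant strategy exists, and every dominant strategy satisfies
\[
  \Lambda\leq Z_n(\tau).
\]
For every $n\geq2$, $b\in(0,1)$ and impact bound $\delta\in(0,1]$, the supremum of $\Lambda$ over networks of two-asset pools and exact-input order flows equals $Z_n(\tau)$, whether this is finite or infinite.
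\end{theorem}

Taking $\delta=1$ gives a guarantee that depends only on the allocation rule.

\begin{corollary}[Stake thresholds, \ref{cor:lottery}]
In the setting of Theorem \ref{intro:main}, let slots be drawn by independent lotteries in which no player has weight above $w<1$. Suppose that the holder of a slot has no information on the next draw. The worst manipulation factor over all liquidity curves and order flows is as follows.
\begin{center}
\begin{tabular}{c|c|c}
number of assets & finite if and only if & value\\ \hline
$2$ & $w<1$ & $1/(1-w)$\\
$3$ & $w<2/3$ & $Z_3(w/(1-w))$\\
$n$ & $w<(n-1)/(2n-3)$ & $Z_n(w/(1-w))$\\
unrestricted & $w<1/2$ & $(1-w)/(1-2w)$
\end{tabular}
\end{center}
\end{corollary}

\paragraph{Limits of the results}
Theorem \ref{intro:main} does not cover purchases of a fixed quantity, such as the buy orders of \cite{mac}; for these we have Theorem \ref{intro:zeta}. We show in \S\ref{sec:gen} that neither exact input nor substitutes can be dropped from Theorem \ref{intro:main}. Our bounds hold for all dominant strategies, but we prove uniqueness only in two-asset cases. We also give an error estimate for the approximation \eqref{eq:zeta}, correcting \cite[Theorem 2.23]{mac} near the pole.

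\subsection{Related work}

\paragraph{Laminated queues}
The closest work is \cite{mac}, which builds on \cite{mac23}. From it we take the game, the observation that best responses do not depend on opponents, the two-asset lamination equation, and the exponential example that shows Theorem \ref{intro:zeta} to be sharp. Allowing orders denominated in any asset is proposed as a further direction in \cite[\S1.4]{mac}. We know of no later strengthening of its main theorem.

\paragraph{Sandwiching under uncertainty}
Heimbach and Wattenhofer \cite{hw} study the optimal sandwich of a visible order with a slippage limit. Gogol, Schneider, Gorzny and Tessone \cite{gogol} combine a small-trade analysis of constant product and concentrated liquidity pools with a probability of successful inclusion. Heimbach, Solmaz, \"Oz and Ferreira Torres \cite{hide} analyse attacks on protected order flow, including a two-pool model in which a rival may backrun first. Lin, Li and Lai \cite{lin} determine how much information about the size of an order makes a sandwich profitable on a constant product pool. These analyses concern particular curves and attacks. We ask for the worst equilibrium price over all curves and order flows.

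\paragraph{Networks of pools}
We use the description of CFMMs by reachable sets and value functions due to Angeris, Chitra, Diamandis, Evans and Kulkarni \cite{geometry}; see \cite{routing} for optimal routing. Kulkarni, Diamandis and Chitra \cite{kdc} bound the effect of sandwiching on routing using curvature bounds and slippage limits. Theorem \ref{intro:main} uses neither. The attacker is restrained only by the risk of losing the next slot.

\paragraph{Substitutes}
The substitutes condition and its expression through a dual function are standard in matching and auction theory \cite{kc,am}. Our meet and join arguments are of the kind introduced by Topkis \cite{topkis}. Linearising a concave objective at a minimiser is a standard step in nonconvex duality \cite{toland}.

\subsection{Future directions}
\begin{itemize}
\item With fees, the cost of reaching a target depends on the preceding state, and best responses need no longer be dominant.
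\item With slippage limits, the trader's payout need not be concave in the state, so Lemma \ref{lem:linear} needs a replacement.
\item We take the coupling as given. Which slot auctions keep it below the thresholds above?
\end{itemize}

\section{Model}

\subsection{Markets}

We choose units so that the vector of reference prices is $\one=(1,\dots,1)$. Inequalities between vectors, and the operations $\wedge$ and $\vee$, are coordinatewise.

\begin{definition}[Market]
Following \cite{geometry}, a \emph{market} is a nonempty closed convex set $S\subseteq\R^n_+$ of reserve vectors with $S+\R_+^n=S$. Its \emph{value function} is $W(\pi)=\inf_{x\in S}\pi\cdot x$, for $\pi\in\R_+^n$. For $x\in S$ put
\[
  D_x(\pi)=\pi\cdot x-W(\pi)\geq0,\qquad N(x)=\{\pi\in\R^n_+: D_x(\pi)=0\}.
\]
A \emph{quote} at $x$ is a strictly positive element of $N(x)$.
\end{definition}

The function $D_x$ is lower semicontinuous, $N(x)$ is a closed convex cone, and $N$ has closed graph. The infimum defining $W(\pi)$ is attained if $\pi$ is strictly positive.

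\begin{definition}[Manipulation factor]
For strictly positive $\pi$, let $\Lambda(\pi)=\max_m\pi_m/\min_m\pi_m$. Let $\Lambda(x)$ be the minimum of $\Lambda(\pi)$ over quotes at $x$, or $\infty$ if there are none. A quote attaining the minimum is a \emph{best quote}. For $1\leq L<\infty$ put $A_L=\{x\in S:\Lambda(x)\leq L\}$, and let $A_\infty$ be the union of these sets.
\end{definition}

For finite $L$, we have $x\in A_L$ exactly when $N(x)$ meets $[1,L]^n$, and then $\one\cdot x\leq LW(\one)$. So $A_L$ is nonempty and compact.

\begin{definition}[Orders]
An \emph{order} $\omega=(i,j,r)$, with $i\neq j$ and $r\in\R$, delivers $r$ units of asset $i$ and is settled in asset $j$. Its \emph{payout} at $x$ and the state it leaves are
\[
  o(x,\omega)=\max\{y: x+re_i-ye_j\in S\},\qquad x^\omega=x+re_i-o(x,\omega)e_j .
\]
It \emph{can be filled} if this set of $y$ is nonempty. It is \emph{exact-input} if $r\geq0$, and \emph{null} if $r=0$. Its \emph{closing prices} are the elements of $P(x,\omega)=\{\pi'\in N(x^\omega):\pi'_j=1\}$.
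\end{definition}

An exact-input order can always be filled, and $0\leq o(x,\omega)\leq x_j$. For any order that can be filled and any $\pi'\geq0$ with $\pi'_j=1$, the inequality $\pi'\cdot x^\omega\geq W(\pi')$ reads
\begin{equation}\label{eq:dual}
  o(x,\omega)\leq D_x(\pi')+r\pi'_i,\qquad\text{with equality if and only if }\pi'\in P(x,\omega).
\end{equation}

\begin{definition}[Substitutes]
A market \emph{has substitutes} if
\[
  W(\pi\vee\pi')+W(\pi\wedge\pi')\geq W(\pi)+W(\pi')\qquad\text{for all }\pi,\pi'\in\R^n_+ .
\]
\end{definition}

Where $W$ is smooth, this says that raising the price of one asset does not lower the arbitraged reserves of any other.

\begin{example}[Pools and networks]\label{ex:networks}
Every two-asset market has substitutes. Indeed, if $\pi,\pi'\in\R_+^2$ are incomparable, they are linearly independent, and their join and meet lie in the cone they span. Since join and meet sum to $\pi+\pi'$, they equal $c\pi+c'\pi'$ and $(1-c)\pi+(1-c')\pi'$ for some $c,c'\in[0,1]$. The inequality follows because $W$ is homogeneous and superadditive. A weighted product pool in any number of assets has substitutes as well, since its value function is a multiple of $\prod_m\pi_m^{w_m}$.

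A pool in some of the assets is regarded as a market in all $n$ by requiring only that the other reserves be nonnegative. A \emph{network} of finitely many pools is their Minkowski sum, which is again a market \cite[\S1.2]{geometry}. Its payouts are those of optimal routing. Value functions add, so a network of pools with substitutes has substitutes. Moreover, if $x$ is written as a sum of pool states, $D_x$ is the sum of the corresponding functions of the pools. In particular $\pi$ is a quote at $x$ if and only if it is a quote in every pool.
\end{example}

\subsection{Game}

Fix a market and an action space $A=A_L$, where $1\leq L\leq\infty$. Nature draws an initial state, orders $\omega_k=(i_k,j_k,r_k)$ for $1\leq k\leq K$, and for each slot $0\leq k\leq K$ a player $\alpha(k)$ and a label $\xi_k$ from a finite set $\labels$. The joint law is arbitrary. As a standing assumption, the initial state and the $r_k$ are integrable, and for each $x\in A$ the orders can almost surely be filled at $x$ with integrable payouts. The last condition is automatic for exact-input orders.

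A strategy for player $\nu$ is a map $s_\nu:\labels\to A$. Slot $k$ leaves the market at $X_k=s_{\alpha(k)}(\xi_k)$, and its holder earns the reference value of what he removes. For $k\geq1$ this is
\begin{equation}\label{eq:payoff}
  \one\cdot\bigl(X_{k-1}^{\omega_k}-X_k\bigr)=\one\cdot X_{k-1}+r_k-o(X_{k-1},\omega_k)-\one\cdot X_k .
\end{equation}
For $k=0$ it is the value of the initial state less $\one\cdot X_0$. A player's utility is the sum over his slots. A strategy is \emph{dominant} if it maximises expected utility against every profile of the other players.

\subsection{Interpretation}\label{sec:interp}

The label is what a player's target may depend on. With one label we have the uniform price game of \cite[\S2.2]{mac}. Taking the label to identify the order being backrun gives per-slot pricing as in \cite[\S3.1]{mac}. A label may also reveal the position of the slot or information about the next order.

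To recover the markets of \cite{mac}, let $\phi$ be a positive, continuous, decreasing price curve on a compact interval of depths, normalised so that $p_\oracle=1$. Let $S$ be the upward closure of the graph $x_2=c-\Phi(x_1)$, where $\Phi'=\phi$ and $c$ is large. At an interior depth $s=x_1$ the quote is $(\phi(s),1)$, up to scale. The function $\one\cdot x$ is the opportunity cost of \cite{mac} plus a constant, and $\mathtt{sell}(r)$ is the order $(1,2,r)$. Thus \eqref{eq:payoff} agrees with the payoff used there. We call this the \emph{original setting} when, in addition, all targets and post-trade depths are interior.

\subsection{Information structures}

Fix a player $\nu$ and a label $h$. Let $E_k$ be the event $\{\alpha(k)=\nu,\ \xi_k=h\}$, and let $E_k^+=E_k\cap\{\alpha(k+1)=\nu\}$. Define the weight, the \emph{coupling} and the \emph{law of the sandwiched order} by
\[
  a_h=\sum_{k=0}^K\Prob[E_k],\qquad
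  b_h=\frac1{a_h}\sum_{k=0}^{K-1}\Prob[E_k^+],\qquad
  \mu_h=\frac1{a_hb_h}\sum_{k=0}^{K-1}\Prob[E_k^+,\ \omega_{k+1}\in\cdot\,].
\]
We discard labels with $a_h=0$. If $b_h=0$, we let $\mu_h$ be concentrated on a null order.

\begin{proposition}\label{prop:reduce}
A strategy $s_\nu$ is a best response to some profile if and only if it is dominant, and this holds if and only if, for every $h$, the target $s_\nu(h)$ minimises
\begin{equation}\label{eq:objective}
  (1-b_h)\,\one\cdot x+b_h\,\E_{\omega\sim\mu_h}\,o(x,\omega)
\end{equation}
over $x\in A$.
\end{proposition}
\begin{proof}
In a slot held by $\nu$, his strategy enters the last term of \eqref{eq:payoff}. It enters the first and third terms exactly when he also holds the preceding slot. Collect the terms involving $s_\nu(h)$ and take expectations. The result is $-a_h$ times \eqref{eq:objective} at $x=s_\nu(h)$. The remaining terms do not involve $s_\nu$.
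\end{proof}

Every Nash equilibrium therefore consists of dominant strategies, or mixtures of them. Note that $\mu_h$ conditions on \emph{both} adjacent slots, which matters when orders and allocation are dependent.

\begin{example}[Uniform price]\label{ex:uniform}
A player holding $q\geq1$ slots holds at most $q-1\leq qK/(K+1)$ adjacent pairs. So with one label, $b\leq K/(K+1)$ for every allocation. Independent lotteries with weight $w$, independent of i.i.d.\ orders with law $\mu$, give $b=wK/(K+1)$ and sandwiched law $\mu$. In particular, all the pairs $(b,\mu)$ in the examples below arise in a uniform price game.
\end{example}

\subsection{Solution}

From now on we fix $\nu$ and $h$, drop them from the notation, and assume $b<1$. Expectations refer to $\omega=(i,j,r)\sim\mu$. Put $\beta=b/(1-b)$. A \emph{dominant target} is a minimiser on $A$ of
\[
  F(x)=\one\cdot x+\beta\,\E\,o(x,\omega).
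\]

\begin{definition}[Impact]\label{def:impact}
For a quote $\pi$ at $x$ and a closing price $\pi'\in P(x,\omega)$, let $\theta_m=\pi'_m\pi_j/\pi_m$. This is the factor by which the order changes the price of asset $m$ in units of asset $j$, so $\theta_j=1$. The \emph{impact} of the order is
\[
  I(x,\pi,\omega)=\min_{\pi'\in P(x,\omega)}\Bigl(\max_m\theta_m-\min_m\theta_m\Bigr),
\]
or $\infty$ if there is no closing price. Let $\delta$ be the supremum of $\E I(x,\pi,\omega)$ over $x\in A$ and best quotes $\pi$ at $x$, and let $\tau=\beta\delta$.
\end{definition}

A null order has zero impact. In the original setting $I=|\phi(s+r)/\phi(s)-1|$, so $\delta=O(\E|r|)$ if $\phi$ is continuously differentiable.

\begin{lemma}[Linearisation]\label{lem:linear}
Suppose $\delta<\infty$. Let $\pi$ be a best quote at $x\in A$, let $\pi'(\omega)$ be a measurable choice of closing price attaining the impact, and put $g=\one+\beta\,\E\pi'$. Then
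\begin{equation}\label{eq:super}
  F(x')\leq F(x)+g\cdot(x'-x)\qquad(x'\in A).
\end{equation}
If $x$ is a dominant target, it minimises $g\cdot x'$ over $x'\in A$. If $L<\infty$, a dominant target exists.
\end{lemma}
\begin{proof}
The minimum defining $I$ is attained because $P(x,\omega)$ is closed and $\theta_j=1$. The map $\omega\mapsto P(x,\omega)$ is measurable because $N$ has closed graph. A minimiser can therefore be chosen measurably \cite[Theorem 14.37]{rw}. Since $\theta_m\leq1+I$, we have
\begin{equation}\label{eq:gbound}
  1\leq g_m\leq1+\beta(1+\delta)\Lambda(x).
\end{equation}
Apply \eqref{eq:dual} with $\pi'(\omega)$ at $x'$, and with equality at $x$. Subtracting gives
\[
  o(x',\omega)-o(x,\omega)\leq\pi'(\omega)\cdot(x'-x),
\]
and \eqref{eq:super} follows on taking expectations. The second assertion is immediate from \eqref{eq:super}. For finite $L$, \eqref{eq:super} and \eqref{eq:gbound} hold at every $x\in A_L$, so $F$ is Lipschitz on this compact set.
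\end{proof}

We normalise $\max_m\pi_m=1$ and write $u_m=1/\pi_m\in[1,\Lambda(x)]$. Since $\pi'_m=\theta_m\pi_mu_j$, the vector $g$ of Lemma \ref{lem:linear} satisfies
\begin{equation}\label{eq:psi}
  \psi_m:=\frac{g_m}{\pi_m}=u_m+\beta\,\E[\theta_mu_j].
\end{equation}
The next lemma takes the place of a first-order condition. It remains valid at kinks and on the boundary of the collar.

\begin{lemma}\label{lem:extreme}
Suppose $\delta<\infty$, and let $x$ be a dominant target with best quote $\pi$. There are assets $l,m$ with $u_l=1$, $u_m=\Lambda(x)$ and $\psi_m\leq\psi_l$. If $\Lambda(x)<L$ and the quote at $x$ is unique up to scale, then $\pi$ satisfies the \emph{lamination equation}
\begin{equation}\label{eq:lamination}
  \pi\ \propto\ (1-b)\one+b\,\E\pi' .
\end{equation}
\end{lemma}
\begin{proof}
For $\epsilon>0$ let $q=\pi+\epsilon g$. We claim that if $\Lambda(q)\leq L$, then $q$ is a quote at $x$. Indeed, a minimiser $x'$ of $q\cdot x'$ over $S$ then lies in $A$. Hence $g\cdot x\leq g\cdot x'$ by Lemma \ref{lem:linear}. Also $\pi\cdot x\leq\pi\cdot x'$, so $q\cdot x\leq W(q)$.

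If $\Lambda(x)=1$, take $l=m$. Otherwise, suppose that $\psi_l<\psi_m$ for every maximal coordinate $l$ and every minimal coordinate $m$ of $\pi$. We have $q_m=\pi_m(1+\epsilon\psi_m)$ for all $m$. For small $\epsilon$, the maximal and minimal coordinates of $q$ are among those of $\pi$, so $\Lambda(q)<\Lambda(\pi)\leq L$. By the claim, $q$ is a better quote than $\pi$, a contradiction.

If $\Lambda(x)<L$, the claim applies for all small $\epsilon$. Uniqueness of the quote then gives $g\propto\pi$.
\end{proof}

\begin{theorem}[Existence and the zeta bound]\label{thm:zeta}
Let $1\leq L\leq\infty$, and suppose that $\delta<\infty$ and $b(1+\delta)<1$, that is, $\tau<1$. Then a dominant target exists, and every dominant target $x$ satisfies $\Lambda(x)\leq1/(1-\tau)$.

Conversely, for any $b\in(0,1)$, $\delta\in(0,\infty)$ and finite $L$, there is a game in the original setting with these parameters whose unique dominant target has $\Lambda=\min\{L,1/(1-\tau)\}$ if $\tau<1$, and $\Lambda=L$ if $\tau\geq1$.
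\end{theorem}
\begin{proof}
Take $l,m$ from Lemma \ref{lem:extreme}. By \eqref{eq:psi},
\[
  \Lambda(x)-1=u_m-u_l\leq\beta\,\E[(\theta_l-\theta_m)u_j]\leq\tau\Lambda(x),
\]
which is the bound.

Existence for finite $L$ is part of Lemma \ref{lem:linear}. Let $L=\infty$ and $L_0=1/(1-\tau)$. Shrinking the action space does not increase $\delta$. So for every finite $L'\geq L_0$, the minimum of $F$ on $A_{L'}$ is attained in $A_{L_0}$. A minimiser on $A_{L_0}$ therefore minimises $F$ on every $A_{L'}$, and hence on $A_\infty$.

For the converse we use the exponential curve of \cite{mac}. Let $\rho=\log(1+\delta)$, $c>\rho+\log L$ and $\phi(s)=e^{c-s}$ on $[0,2c]$. Let the order be $(1,2,-\rho)$. The targets are parametrised by $z=\phi(s)\in[1/L,L]$. At each of them the impact is $\delta$ and the payout is $-\delta z$. Thus $F=(1-\tau)z-\log z$ up to a constant, and its minimiser is as stated.
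\end{proof}

\subsection{Exact-input orders in markets with substitutes}

Throughout this subsection the market has substitutes and the orders are exact-input. Then $D_x$ is submodular and nonnegative, so
\begin{equation}\label{eq:lattice}
  D_x(\pi'\wedge\pi)+D_x(\pi'\vee\pi)\leq D_x(\pi')\qquad\text{for }\pi\in N(x),\ \pi'\in\R^n_+ .
\end{equation}
We first show that no asset need appreciate against the one being bought.

\begin{lemma}\label{lem:impact}
For every quote $\pi$ at $x$ and every exact-input order, the impact is attained by a closing price with $1-I\leq\theta_m\leq1$ for all $m$, and $I\leq1$. In particular $\delta\leq1$.
\end{lemma}
\begin{proof}
Scale $\pi$ so that $\pi_j=1$. On $\{\pi'\geq0:\pi'_j=1\}$ let $H(\pi')=D_x(\pi')+r\pi'_i$. We check that $\inf H=o(x,\omega)$. If $y>o(x,\omega)$, the point $x+re_i-ye_j$ is outside $S$. It is strictly separated from $S$ by some $q$, and $q\geq0$ because $S$ is upward closed. Thus
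\[
  q\cdot(x+re_i)-yq_j<W(q).
\]
Since $x+re_i\in S$, we must have $q_j>0$, and so $H(q/q_j)<y$. Together with \eqref{eq:dual}, this identifies the infimum.

By \eqref{eq:lattice} and $r\geq0$, we have $H(\pi'\wedge\pi)\leq H(\pi')$. The infimum may therefore be taken over the compact set where $\pi'\leq\pi$, and it is attained by lower semicontinuity. By \eqref{eq:dual}, closing prices exist, and $\pi'\wedge\pi$ is a closing price whenever $\pi'$ is. This replacement changes $\theta$ to $\theta\wedge\one$, which does not increase $\max\theta-\min\theta$. Apply it to a closing price attaining the impact. The result has $\max\theta=\theta_j=1$ and $\min\theta=1-I\geq0$.
\end{proof}

The replacement preserves measurability, so we use such closing prices in Lemma \ref{lem:linear}.

By \eqref{eq:lattice}, the compact set $N(x)\cap[0,1]^n$ is closed under joins, so it has a greatest element. For $x\in A_\infty$ we call this the \emph{top quote}. It lies above every best quote normalised to have maximum $1$, so it is itself a best quote with maximum $1$. For the top quote, Lemma \ref{lem:extreme} can be strengthened to a comparison with all assets at once.

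\begin{lemma}\label{lem:top}
Let $x$ be a dominant target and $\pi$ its top quote. There is an asset $l$ with $u_l=1$ and $\psi_m\leq\psi_l$ for every $m$.
\end{lemma}
\begin{proof}
Let $T$ be the set of assets at which $\psi$ is maximal, and suppose that $\pi_m<1$ for all $m\in T$. Define $q_m=(1+\epsilon)\pi_m$ for $m\in T$ and $q_m=\pi_m$ otherwise, and put
\[
  c=\frac{\max\psi}{1+\epsilon},\qquad v=cq-g .
\]
Then $v$ vanishes on $T$, and $v_m=(c-\psi_m)\pi_m$ off $T$. Fix $\epsilon>0$ so small that $v\geq0$ and $q\leq\one$. As $\pi\leq q\leq\one$, we have $\Lambda(q)\leq\Lambda(\pi)\leq L$.

For small $\eta>0$, let $x_\eta$ minimise $(q-\eta v)\cdot x'$ over $x'\in S$. The vectors $\pi$ and $q-\eta v$ have join $q$ and meet $\pi-\eta v$. Hence
\[
  \eta\,v\cdot x_\eta\ \geq\ W(q)-W(q-\eta v)\ \geq\ W(\pi)-W(\pi-\eta v)\ \geq\ \eta\,v\cdot x .
\]
The middle inequality is the substitutes condition. The outer ones follow from $W(q)\leq q\cdot x_\eta$ and $W(\pi-\eta v)\leq(\pi-\eta v)\cdot x$.

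The $x_\eta$ stay bounded as $\eta\to0$, because $q$ is strictly positive. Let $x'$ be a limit point. Then $q\in N(x')$, so $x'\in A$, and $v\cdot x'\geq v\cdot x$. Lemma \ref{lem:linear} gives $g\cdot x'\geq g\cdot x$. Adding these inequalities and using $g+v=cq$, we get $q\cdot x\leq q\cdot x'=W(q)$. So $q\in N(x)\cap[0,1]^n$, contradicting the maximality of $\pi$.
\end{proof}

\begin{lemma}\label{lem:Zn}
If $(n-2)\tau<n-1$, then $\sigma(t)<1$ on the simplex in \eqref{eq:Zn}, so $Z_n(\tau)$ is well defined and finite. It is nondecreasing in $n$ and $\tau$, and
\[
  Z_2(\tau)=1+\tau,\qquad Z_n(\tau)\geq\Bigl(1-\frac{n-2}{n-1}\tau\Bigr)^{-1},\qquad
  Z_n(\tau)\leq\frac1{1-\tau}\quad\text{if }\tau<1 .
\]
\end{lemma}
\begin{proof}
By concavity, $\sigma$ is largest at $t_1=\dots=t_{n-1}=\tau/(n-1)$, $t_n=0$, where it equals $(n-1)\tau/(n-1+\tau)<1$. Evaluating \eqref{eq:Zn} at this point gives the lower bound. For the upper bound, the denominator in \eqref{eq:Zn} is at least $1-\tau+t_n\geq(1-\tau)(1+t_n)$. For $n=2$ the denominator equals $1$. Monotonicity follows by enlarging the simplex or inserting a zero coordinate.
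\end{proof}

\begin{theorem}[Global existence and manipulation bound]\label{thm:upper}
Suppose that the market has substitutes, the orders are exact-input, $b<1$ and $(n-2)\tau<n-1$. For any $1\leq L\leq\infty$, a dominant target exists, and every dominant target satisfies $\Lambda(x)\leq Z_n(\tau)$. The condition on $\tau$ holds for all such markets and order flows if $b<(n-1)/(2n-3)$.
\end{theorem}
\begin{proof}
Let $x$ be a dominant target and $\pi$ its top quote. Number the assets so that the asset $l$ of Lemma \ref{lem:top} is $n$; thus $u_n=1$. Split the impact according to the asset bought:
\[
  t_m=\beta\,\E\bigl[I\cdot1_{\{j=m\}}\bigr],\qquad\sum_mt_m\leq\tau .
\]
By Lemma \ref{lem:impact}, $\theta_n-\theta_m\leq I$ always, and $\theta_n-\theta_m\leq0$ when $j=m$. So $\psi_m\leq\psi_n$ and \eqref{eq:psi} give
\[
  u_m-1\leq\beta\,\E[(\theta_n-\theta_m)u_j]\leq\sum_{m'\neq m}t_{m'}u_{m'} .
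\]
With $V=1+\sum_{m'=1}^nt_{m'}u_{m'}$, this says that $u_m\leq V/(1+t_m)$. Substituting these bounds for $m<n$ into the definition of $V$ yields $V\leq1+t_n+\sigma(t)V$. Since $\sigma(t)<1$,
\[
  u_m\leq\frac{1+t_n}{(1+t_m)(1-\sigma(t))}\leq Z_n(\tau)\qquad(m<n),
\]
where the last step uses the symmetry of $\sigma$ in $t_1,\dots,t_{n-1}$. As $\Lambda(x)=\max_mu_m$, the bound follows.

Existence follows as in Theorem \ref{thm:zeta}, with $L_0=Z_n(\tau)$. Finally $\tau\leq\beta$ by Lemma \ref{lem:impact}, and $(n-2)\beta<n-1$ is equivalent to $b<(n-1)/(2n-3)$.
\end{proof}

For two assets, Example \ref{ex:uniform} shows that the uniform price game with exact-input orders has a dominant strategy under \emph{every} allocation, monopoly included, and that $\Lambda\leq1+K\delta$. We also recover both limits of \cite[Theorem 1.3]{mac} without restricting the action space.

\begin{corollary}[Convergence to the reference price]\label{cor:conv}
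Suppose that the market has substitutes, the orders are exact-input and $A=A_\infty$.
\begin{enumerate}
\item If $b<1/2$, every dominant target has $\Lambda\leq(1-b)/(1-2b)$. So $\Lambda\to1$ as $b\to0$, uniformly in the market, the number of assets and the order flow.
\item Fix $b<(n-1)/(2n-3)$ and a market whose quotes are unique up to scale. If $r\to0$ in probability under $\mu$, then $\Lambda\to1$ uniformly over dominant targets.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows from $Z_n(\tau)\leq1/(1-\beta)$. For the second, all dominant targets lie in $A_{L_0}$ with $L_0=Z_n(\beta)$, and they are dominant for that collar. It suffices to show that $\delta\to0$ on $A_{L_0}$. Since $I\leq1$, this follows if $I\to0$ as $r\to0$, uniformly on $A_{L_0}$.

Take any sequence of states in $A_{L_0}$ and orders with $r\to0$. Normalise the quotes by $\pi_j=1$, and take closing prices $\pi'\leq\pi$ from Lemma \ref{lem:impact}. Along a subsequence, $i$ and $j$ are fixed, the states converge to some $x\in A_{L_0}$, and both sequences of prices converge. By \eqref{eq:dual} the payouts lie in $[0,rL_0]$, so the post-trade states also converge to $x$. Both limiting prices thus belong to $N(x)$ and have $j$th coordinate $1$. The first is a quote, and so is their sum. By uniqueness of the quote they coincide, so $I\to0$ along the subsequence.
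\end{proof}

\subsection{Worst-case networks}

The extremal market is a star in which every asset trades against a hub. Traders need the hub asset to cross from one spoke to another. By buying it out of all the pools, the arbitrageur makes the crossings expensive.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $n\geq2$, $0<b<1$, $0<\delta_0\leq1$ and $z<Z_n(\beta\delta_0)$. There are a network of two-asset pools on $n$ assets and a finitely supported law of exact-input orders such that, on $A_\infty$, we have $\delta\leq\delta_0$, dominant targets exist, and every dominant target has $\Lambda>z$.
\end{theorem}
\begin{proof}
Choose $t\geq0$ with $\sum t_m\leq\beta\delta_0$ and $(n-2)\sum t_m<n-1$ at which the ratio in \eqref{eq:Zn} exceeds $z$. When $Z_n(\beta\delta_0)=\infty$, this is possible by the lower bound in Lemma \ref{lem:Zn}. When $n=2$, take $t_1=0$. Write $d=n-1$, $\sigma=\sigma(t)<1$ and $c_m=1/(1+t_m)$. Fix $\gamma\in(0,1)$ so close to $1$ that
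\begin{equation}\label{eq:gamma}
  z^*:=\frac{1+t_n}{(1+t_1)(1-\sigma d^{\gamma-1})}>z .
\end{equation}
Fix $Q$ with $Q^{1-\gamma}>d$, and let $f(y)=\min\{y,Q\}^\gamma$.

\emph{Step 1: the star.}
For $1\leq m\leq d$, pool $m$ trades asset $m$ against the hub asset $n$, subject to $x_m\geq c_m(Q^\gamma-f(x_n))$. A state of this pool with a quote holds some $y_m\in(0,Q]$ of the hub and $c_m(Q^\gamma-f(y_m))$ of asset $m$. If $y_m<Q$, all its quotes satisfy
\begin{equation}\label{eq:poolprice}
  \pi_n/\pi_m=c_m\gamma y_m^{\gamma-1}.
\end{equation}
Put $Y=\sum_my_m$ and
\[
  o^0_j(y)=c_j\bigl(f(Y)-f(y_j)\bigr)\quad(j\leq d),\qquad o^0_n(y)=Y .
\]
This is the amount of asset $j$ obtained by withdrawing all of the hub asset from the pools $m\neq j$ and, if $j\leq d$, selling it to pool $j$. If an order with payout $o_j^0$ arrived with probability $t_j/\beta$, the objective would be, up to a constant,
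\[
  F^0(y)=\sum_{m\leq d}\bigl(y_m-c_mf(y_m)\bigr)+\sum_{j\leq n}t_jo_j^0(y)
        =(1+t_n)Y-\sum_{m\leq d}f(y_m)+\sigma f(Y).
\]
We minimise this continuous function on $[0,Q]^d$. If $Y\geq Q$, then $F^0\geq Q-dQ^\gamma>0$. If $Y\leq Q$, strict concavity gives
\[
  F^0(y)\geq(1+t_n)Y-(d^{1-\gamma}-\sigma)Y^\gamma,
\]
with equality exactly when all $y_m$ are equal. The right side has a negative minimum, attained only at the $Y^*$ given by
\[
  (Y^*)^{1-\gamma}=\gamma\,\frac{d^{1-\gamma}-\sigma}{1+t_n}<Q^{1-\gamma}.
\]
So $F^0$ has the unique minimiser $y^*=(Y^*/d,\dots,Y^*/d)$. At $y^*$, the ratio \eqref{eq:poolprice} for $m=1$ equals $z^*$.

If $n=2$, let the order be $(1,2,Q)$ with probability $t_2/\beta$ and null otherwise. The non-null order has payout exactly $o_2^0$, and $\delta\leq t_2/\beta\leq\delta_0$, so we are done. Assume from now on that $n\geq3$.

\emph{Step 2: side pools.}
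An order pays in only one asset, but the withdrawals in Step 1 need several. We add pools that supply the others at prices too poor to interest an arbitrageur.

Let $j\mapsto i(j)$ be a cyclic permutation of $\{1,\dots,d\}$ without fixed points, and let $i(n)=1$. For $0<\epsilon<1$, put $\epsilon_j=\epsilon$ for $j\leq d$ and $\epsilon_n=\epsilon^2$. For each $j\leq n$ and each $m\leq d$ with $m\notin\{j,i(j)\}$, add the constant sum pool
\[
  x_m+\epsilon_jx_{i(j)}\geq Q .
\]
Call this side pool \emph{idle} if it holds $Q$ units of asset $m$ and nothing else. A price vector $\pi\geq0$ supports the idle state if and only if
\begin{equation}\label{eq:idle}
  \pi_m\leq\pi_{i(j)}/\epsilon_j .
\end{equation}
If $\pi$ is strictly positive and the inequality is strict, it supports no other state. Let $x(y)$ be the state of the network in which the star is at $y\in(0,Q]^d$ and all side pools are idle. Let the order be
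\[
  \omega_j=\bigl(i(j),\,j,\,nQ/\epsilon_j\bigr)\quad\text{with probability }t_j/\beta\qquad(1\leq j\leq n),
\]
and null with the remaining probability. By Lemma \ref{lem:impact}, $\delta\leq\sum_jt_j/\beta\leq\delta_0$.

\emph{Step 3: payouts.} We claim that
\begin{equation}\label{eq:approx}
  o_j^0(y)\leq o(x(y),\omega_j)\leq o_j^0(y)+2nQ\epsilon .
\end{equation}
For the lower bound, spend $Q/\epsilon_j$ in each of the at most $n-2$ side pools with index $j$. The trader then holds at least $Q$ units of every asset $m\leq d$ other than $j$. Since $c_mf(y_m)\leq Q$, this pays for the withdrawals defining $o_j^0$.

For the upper bound we apply \eqref{eq:dual}, adding up the contributions of the pools to $D_{x(y)}(\pi')$. The contribution of a pool is at most the value of its reserves at $\pi'$. For $j\leq d$, let $\kappa\geq0$ be a supergradient of $c_jf$ at $Y$, and take
\[
  \pi'_j=1,\qquad\pi'_{i(j)}=\epsilon^2,\qquad\pi'_m=\epsilon\ \text{ for the other }m\leq d,\qquad\pi'_n=\kappa .
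\]
\begin{itemize}
\item Pool $j$ contributes $\sup_{y'\geq0}\bigl[\kappa(y_j-y')+c_j(f(y')-f(y_j))\bigr]=o_j^0(y)-\kappa(Y-y_j)$.
\item Each other pool $m$ of the star contributes at most $\kappa y_m+\epsilon Q$.
\item The side pools contribute nothing. For those with index $j$, both sides of \eqref{eq:idle} equal $\epsilon$. For those with another index $j'\leq d$, we have $i(j')\neq i(j)$, so the right side of \eqref{eq:idle} is at least $1$. For index $n$ it is at least $\epsilon^2/\epsilon^2=1$.
\end{itemize}
The terms in $\kappa$ cancel, and the last term of \eqref{eq:dual} is $nQ\epsilon$. This proves \eqref{eq:approx} for $j\leq d$. For $j=n$, take $\pi'_n=1$ and $\pi'_m=\epsilon^3$ for all $m\leq d$. Pool $m$ contributes at most $y_m+\epsilon Q$, the side pools contribute nothing, and the last term of \eqref{eq:dual} is again $nQ\epsilon$.

\emph{Step 4: conclusion.}
The number $L_0=Z_n(\sum_jt_j)$ is finite and independent of $\epsilon$. By Theorem \ref{thm:upper}, dominant targets exist and lie in $A_{L_0}$. If $\epsilon<1/L_0$, a best quote at such a target satisfies all the inequalities \eqref{eq:idle} strictly. So the target has the form $x(y)$.

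For small $\epsilon$ we also have $x(y^*)\in A_\infty$, since the fixed price vector given by \eqref{eq:poolprice} at $y^*$ satisfies \eqref{eq:idle}. Comparing the two states using \eqref{eq:approx} gives
\[
  F^0(y)\leq F^0(y^*)+2nQ\epsilon\sum_jt_j .
\]
The minimiser of $F^0$ on the compact cube is unique. Hence $y\to y^*$ as $\epsilon\to0$, uniformly over dominant targets. By Example \ref{ex:networks} and \eqref{eq:poolprice}, for small $\epsilon$ every quote at a dominant target has $\pi_n/\pi_1=c_1\gamma y_1^{\gamma-1}$. This tends to $z^*>z$.
\end{proof}

\subsection{Trader experience}

\begin{corollary}[Stake thresholds]\label{cor:lottery}
Suppose that the market has substitutes, the orders are exact-input and $A=A_\infty$. Suppose that each $\alpha(k+1)$ is independent of $(\alpha(k),\xi_k)$ and takes any given value with probability at most $w\in(0,1)$.

If $w<(n-1)/(2n-3)$, every player has a dominant strategy, and in every equilibrium each order almost surely meets a state with $\Lambda\leq Z_n(w/(1-w))$. This bound equals $1/(1-w)$ for $n=2$. Its supremum over $n$ is $(1-w)/(1-2w)$ if $w<1/2$, and infinite otherwise. No smaller bound holds for all networks and order flows, and if $w\geq(n-1)/(2n-3)$ no finite bound does.
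\end{corollary}
\begin{proof}
Independence gives $\Prob[E_k^+]\leq w\,\Prob[E_k]$, so $b_h\leq w$ for all players and labels. Apply Proposition \ref{prop:reduce}, Theorem \ref{thm:upper} and Lemma \ref{lem:Zn}. For sharpness, take $K=1$, $\xi_k=k$, independent lotteries and an independent order. A player of weight $w$ has $b_0=w$, and Theorem \ref{thm:lower} applies. The other players have couplings no larger, so in that construction they too have dominant strategies.
\end{proof}

No privacy of orders is assumed here. The labels may describe the orders, provided that they do not reveal the next draw. Identities that maximise their joint profit count as one player, so $w$ must bound their combined stake.

\begin{example}
Let $w=0.1$. Marginal prices are within a factor $10/9$ of the reference in any two-asset market, and within $9/8$ in any network of two-asset pools. If the expected impact on the collar $A_{9/8}$ is at most $1\%$ for each player and label, a second application of Theorem \ref{thm:upper} improves the factor to $900/899$, or about eleven basis points.
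\end{example}

\begin{remark}[Execution prices]
Like those of \cite{mac}, our bounds concern the marginal price before execution. Under the hypotheses of Lemma \ref{lem:impact}, equality in \eqref{eq:dual} gives $o(x,\omega)\geq r\pi'_i\geq r(1-I)/\Lambda(x)$, where $I$ is the order's own impact from a best quote at $x$. An order that exhausts the available liquidity can still execute badly.
\end{remark}

\section{Generalisations and their limits}\label{sec:gen}

\subsection{Markets without substitutes}

Theorem \ref{thm:zeta} applies to any market. Without substitutes, however, there is no bound in terms of the coupling alone, even for three assets and exact-input orders.

\begin{example}[An offer for a bundle]
Fix $b\in(0,1)$ and $B>0$, and let $B'=(1+\beta)B$. Take the sum of the pool $x_1\geq1-\sqrt{\min\{x_3,1\}}$ and the upward closure of the segment $\{(B'v,\,B(1-v),\,v):0\leq v\leq1\}$. The second summand sells asset $2$ for a bundle of assets $1$ and $3$. Every state with a quote has the form
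\[
  \bigl(1-\sqrt y+B'v,\ B(1-v),\ y+v\bigr),\qquad y,v\in[0,1].
\]
The order $(1,2,B'+1)$ is limited only by the supplies of assets $2$ and $3$, so its payout is $B\min\{1-v,y\}$. Up to a constant,
\[
  F=y-\sqrt y+(1+\beta B)v+\beta B\min\{1-v,y\}.
\]
This is strictly increasing in $v$. Its unique minimiser has $v=0$ and $1/(2\sqrt y)=1+\beta B$. That state has the quote $(1,1,1+\beta B)$, and every quote there has $\pi_3/\pi_1=1+\beta B$. So $\Lambda=1+\beta B$, which is unbounded in $B$.
\end{example}

\subsection{Orders for a fixed output}

For the buy orders of \cite{mac}, a restriction on the action space is unavoidable in general.

\begin{example}
Take the weighted product pool $x_2\geq cx_1^{-\kappa}$, with $c,\kappa>0$, and the order $(1,2,-\rho)$ with $\rho>0$. It can be filled at any depth $s=x_1>\rho$, and
\[
  F(s)=s+(1+\beta)cs^{-\kappa}-\beta c(s-\rho)^{-\kappa}.
\]
For any $b>0$ this tends to $-\infty$ as $s\downarrow\rho$. So there is no optimal target among the depths at which the order can be filled, however small $b$ and $\rho$ are.
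\end{example}

\subsection{Uniqueness for two assets}

On the same pool, exact-input orders make the optimum unique on the whole curve.

\begin{proposition}
Let $n=2$, $b<1$ and $A=A_\infty$, and let the orders be exact-input. On a weighted product pool, the dominant target is unique. On any market, it is unique for all but countably many values of the reference price, with $b$ and $\mu$ held fixed.
\end{proposition}
\begin{proof}
Existence is Theorem \ref{thm:upper}. On the pool $x_2\geq cx_1^{-\kappa}$, the function $\one\cdot x=s+cs^{-\kappa}$ is strictly convex in $s=x_1$. The payout of $(1,2,r)$ is $c(s^{-\kappa}-(s+r)^{-\kappa})$, which is convex. The payout of $(2,1,r)$ is $s-(s^{-\kappa}+r/c)^{-1/\kappa}$. Its derivative $1-(1+rs^\kappa/c)^{-1-1/\kappa}$ is nondecreasing, so it is convex too. Hence $F$ is strictly convex.

For a general market, keep the units fixed and let the reference prices be $(p,1)$. The objective becomes $pG_1+G_2$, where $G_m(x)=x_m+\beta\,\E[o(x,\omega)1_{\{j=m\}}]$. If $x$ is optimal at $p$ and $x'$ at $p'>p$, adding the two optimality inequalities gives $G_1(x')\leq G_1(x)$. So the intervals spanned by the optimal values of $G_1$ at different $p$ have disjoint interiors, and all but countably many are points.

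It remains to see that $G_1$ is injective on $A_\infty$. States in $A_\infty$ satisfy $x_1=\chi(x_2)$, where $\chi(y)=\min\{s:(s,y)\in S\}$ is convex. Along $A_\infty$, $x_1$ strictly decreases as $x_2$ increases. The payout of $(2,1,r)$ is $\chi(x_2)-\chi(x_2+r)$, which is nonincreasing in $x_2$ by convexity. So $G_1$ is strictly decreasing in $x_2$.
\end{proof}

\subsection{Accuracy of the zeta approximation}

Finally we return to \eqref{eq:zeta} as a two-sided estimate. Let $x_\oracle$ be a depth at which $\phi=1$.

\begin{proposition}
In the original setting, suppose that $|\log\phi(x_\oracle+y)+\lambda y|\leq C$ on the domain of $\phi$. Put $M=\E e^{-\lambda r}$, and suppose $bMe^{2C}<1$. Every dominant target $s$ with manipulation factor less than $L$ satisfies
\[
  \Bigl|\log\phi(s)-\log\frac{1-b}{1-bM}\Bigr|\leq\log\frac{1-bM}{1-bMe^{2C}} .
\]
The right side is at most $C$ when $bM\leq1/(1+e^C+e^{2C})$, and it tends to zero with $bM$.
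\end{proposition}
\begin{proof}
Here \eqref{eq:lamination} reads $\phi(s)=1-b+b\,\E\phi(s+r)$, as in \cite{mac}. Thus $\phi(s)=(1-b)/(1-b\widetilde M)$, where $\widetilde M=\E\phi(s+r)/\phi(s)$ lies in $[Me^{-2C},Me^{2C}]$. With $q=bM$, the ratio of $\phi(s)$ to the zeta value lies between $(1-q)/(1-qe^{-2C})$ and $(1-q)/(1-qe^{2C})$. The upper end is the further from $1$ on a logarithmic scale, since $(1-qe^{2C})(1-qe^{-2C})\leq(1-q)^2$. It is at most $e^C$ exactly when $q(e^{3C}-1)\leq e^C-1$.
\end{proof}

\begin{remark}
Theorem 2.23 of \cite{mac} states the error bound $C$ all the way up to the pole. Some restriction is needed. Take $\phi(1+y)=1-2y$ for $-0.9\leq y\leq0.3$, so that $\lambda=2$ and $C=1$ is admissible. Let $L=2$, $b=1/2$ and $r=-\rho$, with $0<\rho<\frac12\log2$. Then $F$ is a strictly convex quadratic, minimised where $\phi(s)=1+2\rho<2$. The zeta value is $1/(2-e^{2\rho})$, which tends to infinity as $\rho\uparrow\frac12\log2$.
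\end{remark}

\end{document}
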